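# Shaken, Then Stirred - The Parallel Oracle Complexity of Frank-Wolfe Methods with Applications to Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how fast Frank-Wolfe and column generation methods can converge when their linear subproblems are solved in parallel. The objective is convex with an $L$-Lipschitz gradient. The feasible set, of arbitrary dimension, is a sum of $N$ compact convex sets whose diameters add up to at most $S$. Its Gaussian width is at most $W$, where $W\ge S$. With an expected number of $k$ rounds of $P\ge N$ subproblems, the best worst-case expected error is

$$L\min\Big\{\frac{S^2}{k},\ \frac{W^2}{k^3}+\frac{S^2}{Pk}\Big\},$$

up to a factor $O(\log Pk)$. It is attained by perturbing the costs randomly and reweighting the resulting columns. The cubic term improves on the $1/k^2$ of accelerated parallel Frank-Wolfe. Deterministic methods have worst-case error of order $LS^2/k$ for every $P$, even on polytopes with $O(k)$ vertices. Only rounds of subproblems are counted. The upper bound applies to traffic assignment with Lipschitz travel times, whereas the lower bounds use general polytopes.

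## Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) and its relatives reach the feasible set only through linear subproblems. In traffic assignment these are shortest path problems, one for each origin, and they can be solved simultaneously. With many processors, a basic measure of such a method is therefore its number of successive *rounds* of subproblems.

Mitradjieva and Lindberg (2013) reduced this number considerably by making the search directions conjugate. Three observations in their paper are our starting point. First, they attribute the success of their methods on computers with several cores to the ease of parallelization. Second, their error curves settle at const$/k$, with or without conjugation. Third, Disaggregate Simplicial Decomposition (DSD) (Larsson & Patriksson, 1992), which keeps the individual subproblem solutions, needed only 3 to 9 major iterations where their bi-conjugate method needed 21 to 163. This raises the question of how few rounds *any* method can manage with.

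For sequential methods in high dimension, the error $1/k$ cannot be improved (Jaggi, 2013; Lan, 2013). The linear rates of away-step methods (Lacoste-Julien & Jaggi, 2015) have constants that depend on the polytope. Sampling commodities one at a time can save subproblems, but takes many rounds (Lacoste-Julien, Jaggi, Schmidt, & Pletscher, 2013; see also Ignashin, Yarmoshik, & Raigorodskii, 2025). The best parallel FW method known to us is that of Dubois-Taine, Bach, Berthet, and Taylor (2022). It applies randomized smoothing (Duchi, Bartlett, & Wainwright, 2012) to the dual, and reaches accuracy $\varepsilon$ in about $\varepsilon^{-1/2}$ rounds with about $\varepsilon^{-1/2}$ processors.

We show that the true exponent is $1/3$. For fixed $L$, $S$ and $W\ge S$, and up to logarithms,

$$\varepsilon^{-1/3}+\frac{1}{P\varepsilon}$$

rounds of $P\ge N$ subproblems are both sufficient and necessary (Theorem 3). The speed-up is thus linear until $P\approx\varepsilon^{-2/3}$, and a further polynomial increase of $P$ gains only logarithms. In a wide range of parameters our bounds agree up to absolute constants (Corollary 1).

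The closest techniques come from parallel minimization of Lipschitz convex functions. There, depth about $n^{1/3}\varepsilon^{-2/3}$ in dimension $n$ was obtained by Bubeck, Jiang, Lee, Li, and Sidford (2019). Carmon et al. (2023) obtained it with nearly optimal total work, using the ball acceleration of Carmon et al. (2020). Our reweighting formula and the exponent of our upper bound originate in these papers. Our method replaces dimension by Gaussian width and returns a feasible primal point. It also replaces their line searches and debiasing by one under-relaxation step, so that no logarithms are lost.

The matching lower bound uses the chain of Nemirovski (1994) and the idea of a wall from Bubeck et al. (2019). Their lower bounds concern the range where parallelism does not help. We use a wall of sparse vectors, which gives the right answer also where it does help. Our instances have high dimension, so we claim no optimality in terms of $n$.

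Section 1 defines the model and gives a first cubic bound, for DSD. Section 2 is devoted to the new method and its convergence. Section 3 contains the lower bounds and the main theorem. In Section 4 we turn to traffic assignment and to the limits of our results.

## 1 The Frank-Wolfe Method and Modifications

We consider

$$\text{(P)}\qquad f^*\triangleq\min_{x\in X}f(x),\qquad X=X_1+\dots+X_N,$$

where each *commodity* $X_i\subset\mathbb R^n$ is nonempty, compact and convex. The case $N=1$ is included. The function $f$ is convex on $\mathbb R^n$, with an $L$-Lipschitz gradient in the Euclidean norm. Hence (Nesterov, 2004, Theorem 2.1.5)

$$\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2\le f(x')-f(x)-\nabla f(x)^T(x'-x)\le\frac L2\|x'-x\|^2. \tag{1}$$

We are given positive numbers $D_i\ge\operatorname{diam}X_i$, with sum $S$, and a number $W\ge S$ that bounds the *Gaussian width* of $X$:

$$W\ge\mathbb E\max_{y\in X}\xi^Ty .$$

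Here and below, $\xi$ is a standard Gaussian vector. Width is additive under sums of sets. The convex hull of $R$ points of norm at most $\rho$ has width at most $\rho\sqrt{2\log R}$. Thus $W=S\sqrt{2\log R}$ will do if every $X_i$ is a polytope with at most $R\ge2$ vertices.

### 1.1 Columns and Rounds

A *call* $(i,c)$ returns a *column* $y_i(c)\in\arg\min_{y\in X_i}c^Ty$, selected by a fixed measurable rule. A *loading* at the cost vector $c$ consists of one call for each commodity, and gives $y(c)=\sum_iy_i(c)$.

**Definition 1** *Fix $P\ge N$. A* method *knows $n$, $f$, $L$, the $D_i$ and $W$. In each* round *it makes up to $P$ simultaneous calls. Between rounds it may perform any computation and use random numbers. Its output is a point $x=\sum_ix_i$, where $x_i$ is a convex combination of the columns returned for commodity $i$. Its* error *is $f(x)-f^*$.*

For fixed $N,P,L,S,W$, consider the methods whose expected number of rounds is at most $k$ on every instance. We let $\mathcal E(k)$ be the infimum, over these methods, of the worst expected error over all instances of all dimensions.

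### 1.2 Aggregate and Disaggregate Methods

The FW method loads at $c=\nabla f(x)$ and moves $x$ towards $y(c)$. Its standard analysis (Jaggi, 2013) gives

$$\mathcal E(k)\le 2LS^2/k\qquad(k\ge2). \tag{2}$$

The conjugate and bi-conjugate methods move towards a *point of sight*, which is a convex combination of loadings. They are also covered by Definition 1.

DSD starts from a loading and stores all columns. In each iteration it loads at $\nabla f(x)$. It then takes as its new $x$ a minimizer of $f$ over the sum of the convex hulls of the stored columns. The following observation suggests which exponent to look for.

**Proposition 1** *Suppose that each $X_i$ is a polytope with at most $R$ vertices, and that the columns are vertices. After $k$ iterations, DSD has error at most $16LR^2S^2/k^3$.*

Proof: Consider an iteration starting at $x=\sum_i x_i$. Let $c=\nabla f(x)$, let $I$ be the set of commodities that receive a column not already stored, and let $\theta=\sum_{i\in I}D_i$.

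For $i\notin I$, optimality of $x$ over the stored columns gives $c^Tx_i=c^Ty_i(c)$. Hence $d=\sum_{i\in I}(y_i(c)-x_i)$ satisfies $c^Td\le f^*-f(x)$ and $\|d\|\le\theta$. By (1), for every $\gamma\in[0,1]$ the new error is at most

$$(1-\gamma)(f(x)-f^*)+L\gamma^2\theta^2/2 .$$

The values of $\theta$ over all iterations add up to at most $RS$. Thus $\theta\le\bar\theta\triangleq2RS/k$ in at least $k/2$ iterations. Take $\gamma=2/(m+1)$ in the $m$-th of these, and $\gamma=0$ in the other iterations. By induction, the error after the $m$-th is at most $2L\bar\theta^2/(m+1)$. ◇

This improves on (2) only when $k$ exceeds $R$. The method of the next section replaces $R^2$ by $\log R$, at the price of a term that decreases with $P$.

## 2 The Reweighted Frank-Wolfe Method

### 2.1 Perturbed Loadings

Let $h(c)=\min_{y\in X}c^Ty$ and $\varphi(c)=\sup_x\{c^Tx-f(x)\}$. Then $h$ is concave, $\varphi$ is convex, and

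$$h(c)-\varphi(c)\le f^*,\qquad \varphi(\nabla f(x))=\nabla f(x)^Tx-f(x). \tag{3}$$

For $\sigma\ge0$ put

$$h_\sigma(c)=\mathbb E\,h(c+\sigma\xi),\qquad y_\sigma(c)=\mathbb E\,y(c+\sigma\xi)\in X.$$

In traffic terms, $y_\sigma$ is a probit loading (Daganzo & Sheffi, 1977). We use it only as a computational device.

**Lemma 1** *(a) If $0\le\sigma'\le\sigma$, then $h-\sigma W\le h_\sigma\le h_{\sigma'}\le h$.*

*(b) For each $c$ there is a number $\eta\ge-\sigma W$ such that $h_\sigma(c')\le c'^Ty_\sigma(c)+\eta$ for all $c'$, with equality at $c'=c$.*

Proof: The first inequality in (a) follows from $h(c+\sigma\xi)\ge h(c)+\sigma h(\xi)$ and $\mathbb E\,h(\xi)\ge-W$. The others follow from Jensen's inequality, since the larger perturbation is the smaller one plus an independent centered Gaussian.

For (b), take expectations in $h(c'+\sigma\xi)\le(c'+\sigma\xi)^Ty(c+\sigma\xi)$, which is an equality at $c'=c$. This gives $\eta=\sigma\,\mathbb E\,\xi^Ty(c+\sigma\xi)\ge-\sigma W$. ◇

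A column generated near one cost vector $c^\circ$ can be used at other cost vectors, chosen after the call has been made. Fix reference columns $\bar x_i\in X_i$ with sum $\bar x$. Draw a commodity $i$ with probability $D_i/S$, and independently draw $\xi$. Following Carmon et al. (2023), define

$$\hat y(c)=\bar x+\frac S{D_i}\exp\Big(\xi^T\delta-\frac{\|\delta\|^2}2\Big)\big(y_i(c^\circ+\sigma\xi)-\bar x_i\big),\qquad\delta=\frac{c-c^\circ}\sigma. \tag{4}$$

**Lemma 2** *If $c$ is fixed and $\|c-c^\circ\|\le\sigma\sqrt q$, then $\mathbb E\,\hat y(c)=y_\sigma(c)$ and $\mathbb E\|\hat y(c)-\bar x\|^2\le e^qS^2$.*

Proof: The exponential factor is the density of $N(\delta,I)$ with respect to $N(0,I)$, which gives the mean. Its second moment is $e^{\|\delta\|^2}\le e^q$, and the remaining factors of $\hat y(c)-\bar x$ together have norm at most $S$. ◇

### 2.2 Outline of the RFW Algorithm

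The *reweighted FW method* (RFW) has two parameters, an integer $K\ge1$ and a number $q\in[1,W^2/S^2]$. It runs through $K$ *phases*, each of which uses exactly $P$ columns. Put $V=e^qS^2$ and

$$A_j=1+\sum_{l=1}^jl^3,\qquad\tau_j=\frac{j^3}{A_j},\qquad\beta_j=L\Big(\frac{2048\,W^2}q+\frac{54\,Vj^2}P\Big),\qquad\sigma_j=\frac{\beta_j}{j^3W}.$$

Note that $\beta_j$ increases and $\sigma_j$ decreases with $j$. In Appendix A we verify that

$$A_j\ge j^4/4,\qquad A_{j-1}\ge j^4/9,\qquad A_{j-1}/\tau_j^2\ge j^6/64. \tag{5}$$

The method keeps an average $z$ of estimated loadings, an average $p$ of gradients, and their common total weight $A$. The point $z$ need not be feasible.

`Step 0.` (Initialization) Obtain a point $x'\in X$ from any loading. Set $p=\nabla f(x')$ and load at $p$, giving the reference columns $\bar x_i$. Set $z=\bar x$, $A=1$ and $j=1$.

`Step 1.` (Shaking) Set $c^\circ=(1-\tau_j)p+\tau_j\nabla f(z)$. Draw $P$ independent pairs $(i,\xi)$ as above, and compute their columns $y_i(c^\circ+\sigma_j\xi)$ in one round. Set $s=z$, $B=A$ and $b=j^3/P$.

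`Step 2.` (Stirring) If phase $j$ has used $P$ columns, go to Step 3. Otherwise set

$$v=\nabla f(s),\qquad c=(1-\tau_j)p+\tau_jv.$$

If $\|c-c^\circ\|>\sigma_j\sqrt q$, record an *escape* and go to Step 3. Otherwise make a *move*: form $\hat y=\hat y(c)$ by (4) from the next unused pair, with $\sigma=\sigma_j$, and set

$$s:=\frac{Bs+2b\hat y}{B+2b},\qquad B:=B+2b.$$

Repeat Step 2.

`Step 3.` (Update) Replace $(A,z,p)$ by

$$A'=\frac{A+B}2,\qquad z'=\frac{Az+Bs}{A+B},\qquad p'=\frac{Ap+b\sum v}{A'},$$

where the sum is over the moves of this round. Discard the unused pairs. After an escape, go to Step 1. Otherwise, if $j<K$, increase $j$ by one and go to Step 1.

`Step 4.` (Final loading) Number all moves $t=1,\dots,PK$, and let $b_t,c_t,\sigma_{(t)}$ be the values used in move $t$. For each commodity $i$, generate $m_i=\lceil PKD_i/S\rceil$ independent columns as follows. With probability $1/A_K$ take $\bar x_i$. With probability $b_t/A_K$ take $y_i(c_t+\sigma_{(t)}\xi)$, with a fresh $\xi$. Let $x_i$ be the average of these columns, and output $x=\sum_ix_i$.

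Every round of Step 1 leads to at least one move, since $c=c^\circ$ at first. Hence the algorithm terminates.

The point $s$ serves as a point of sight. It is built with doubled weights, and Step 3 keeps only half of them, so that

$$A'z'=Az+b\sum\hat y. \tag{6}$$

This halving is the key to the analysis. It yields a gain that is quadratic in the change of the gradient, so every escape makes definite progress. At the same time, the weight of each move in $z$ is deterministic, so the random stopping in Step 2 causes no bias.

### 2.3 Convergence of the RFW Method

Let $s_t$ be the point of sight just before move $t$, and let $v_t=\nabla f(s_t)$. Let $\hat y_t$ be the estimate used in that move, and put $y_t=y_{\sigma_{(t)}}(c_t)$.

The first two lemmas below concern one round of phase $j$, and their sums run over its moves. Throughout that phase, $A\ge A_{j-1}$.

**Lemma 3** *Let $\chi=1$ if the round ends with an escape, and $\chi=0$ otherwise. Then*

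$$A'f(z')\le Af(z)+b\sum\big(v_t^T\hat y_t-\varphi(v_t)\big)+\frac{Lb^2}{A_{j-1}}\sum\|\hat y_t-s_t\|^2-4\beta_j\chi.$$

Proof: By the upper bound in (1) and the identity in (3), move $t$ increases $Bf(s)$ by at most

$$2b\big(v_t^T\hat y_t-\varphi(v_t)\big)+\frac{2Lb^2}{A_{j-1}}\|\hat y_t-s_t\|^2. \tag{7}$$

At the start of the round, $Bf(s)=Af(z)$.

Now let $B$ and $s$ have their final values. Apply the lower bound in (1) at $z'$, once to $z$ with weight $A$, and once to $s$ with weight $B\ge A$. The linear terms cancel, and so

$$\begin{aligned}Af(z)+Bf(s)-2A'f(z')&\ge\frac A{2L}\Big(\|\nabla f(z)-\nabla f(z')\|^2+\|\nabla f(s)-\nabla f(z')\|^2\Big)\\&\ge\frac A{4L}\|\nabla f(s)-\nabla f(z)\|^2.\end{aligned}$$

Insert (7) and divide by two. It remains to bound the last term in the case of an escape. Then $\tau_j\|\nabla f(s)-\nabla f(z)\|>\sigma_j\sqrt q$, and (5) gives

$$\frac A{8L}\|\nabla f(s)-\nabla f(z)\|^2\ge\frac{A_{j-1}q\sigma_j^2}{8L\tau_j^2}\ge\frac{q\beta_j^2}{512LW^2}\ge4\beta_j.\qquad\diamond$$

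Define $G_j=h_{\sigma_j}-\varphi$. By Lemma 1(a) and (3), $G_j\le G_{j+1}\le f^*$. Thus $G_j(p)$ is a lower bound for (P).

**Lemma 4** *We have*

$$A'G_j(p')\ge AG_j(p)+b\sum\big(v_t^Ty_t-\varphi(v_t)-\sigma_jW\big).$$

Proof: Write $\tau=\tau_j$ and $\sigma=\sigma_j$. Evaluate the affine majorant of Lemma 1(b), taken at $c_t$, at the point $v_t=(c_t-(1-\tau)p)/\tau$. This gives

$$v_t^Ty_t-\sigma W\le\frac1\tau h_\sigma(c_t)-\frac{1-\tau}\tau h_\sigma(p).$$

If the round has $m$ moves, it follows that

$$Ah_\sigma(p)+b\sum(v_t^Ty_t-\sigma W)\le\Big(A-mb\frac{1-\tau}\tau\Big)h_\sigma(p)+\frac b\tau\sum h_\sigma(c_t).$$

Since $mb\le j^3$ and $(1-\tau)/\tau=A_{j-1}/j^3$, the coefficients on the right are nonnegative. They add up to $A+mb=A'$, and the corresponding weighted average of $p$ and the $c_t$ is $p'$. By concavity, the right side is at most $A'h_\sigma(p')$.

Finally, $A'\varphi(p')\le A\varphi(p)+b\sum\varphi(v_t)$ by convexity. ◇

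Next we bound the error and the number of escapes together.

**Lemma 5** *The expected total number of escapes is at most $K$, and the final $z$ satisfies $\mathbb Ef(z)-f^*\le16\beta_K/K^3$.*

Proof: Steps 1 to 3 never inspect an unused pair. The pair used in move $t$ is therefore independent of those used earlier, and these determine $s_t$, $v_t$, $c_t$ and the current $c^\circ$. By Lemma 2,

$$\mathbb E[\hat y_t\mid\text{earlier moves}]=y_t,\qquad\mathbb E\big[\|\hat y_t-\bar x\|^2\mid\text{earlier moves}\big]\le V. \tag{8}$$

The point $s_t$ is a weighted average of $\bar x$, with weight 1, and of the earlier $\hat y_l$, each with weight $b_l$ or $2b_l$. Hence

$$\|s_t-\bar x\|^2\le\frac{2\sum_{l<t}b_l\|\hat y_l-\bar x\|^2}{1+\sum_{l<t}b_l}.$$

The $b_l$ are deterministic, so $\mathbb E\|s_t-\bar x\|^2\le2V$. It follows that $\mathbb E\|\hat y_t-s_t\|^2\le6V$.

Consider the weighted gap $\Phi=A\big(f(z)-G_j(p)\big)$. It is at least $A(f(z)-f^*)$, and it does not increase when $j$ does. By Lemma 1(a), (3) and (1), its initial value is at most

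$$f(\bar x)-f(x')-\nabla f(x')^T(\bar x-x')+\sigma_1W\le LS^2/2+\beta_1\le2\beta_1,$$

where we used $q\le W^2/S^2$.

By Lemmas 3 and 4, each escape in phase $j$ contributes $-4\beta_j$ to an upper bound on the change of $\Phi$, and each move contributes

$$b_tv_t^T(\hat y_t-y_t)+b_t\sigma_jW+\frac{Lb_t^2}{A_{j-1}}\|\hat y_t-s_t\|^2.$$

The first term has mean zero by (8). In expectation, the $P$ moves of phase $j$ therefore contribute at most

$$j^3\sigma_jW+\frac{6LVj^6}{PA_{j-1}}\le\beta_j+\frac{54LVj^2}P\le2\beta_j.$$

Let $n_j$ be the number of escapes in phase $j$, and let $z^J$ be the value of $z$ after phase $J$. We have shown that for every $J\le K$,

$$A_J\big(\mathbb Ef(z^J)-f^*\big)+4\sum_{j\le J}\beta_j\,\mathbb En_j\le4\sum_{j\le J}\beta_j. \tag{9}$$

For $J=K$ this gives $\mathbb Ef(z^K)-f^*\le4K\beta_K/A_K\le16\beta_K/K^3$.

By (6) and (8), $\mathbb Ez^J\in X$. Jensen's inequality then shows that the first term in (9) is nonnegative. Hence

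$$U_J\triangleq\sum_{j\le J}\beta_j(1-\mathbb En_j)\ge0\qquad\text{for all }J\le K.$$

Since $\beta_j$ increases, summation by parts gives

$$K-\sum_{j\le K}\mathbb En_j=\frac{U_K}{\beta_K}+\sum_{J<K}U_J\Big(\frac1{\beta_J}-\frac1{\beta_{J+1}}\Big)\ge0.\qquad\diamond$$

**Theorem 1 (Convergence of RFW)** *Let $P\ge N$, $K\ge1$ and $1\le q\le W^2/S^2$. Applied to (P), RFW uses at most $3K+3$ rounds in expectation. Its output $x$ is feasible, and*

$$\mathbb Ef(x)-f^*\le2^{16}\,\frac{LW^2}{qK^3}+2^{11}\,\frac{Le^qS^2}{PK}.$$

Proof: Step 0 takes two rounds. Step 1 is executed once per phase and once more per escape, which is at most $2K$ times in expectation. Step 4 needs at most $PK+N$ calls, none of which depends on the answer to another. They fit in $K+1$ rounds. Feasibility is clear from Step 4.

Let $z=z^K$, and put

$$\tilde z=\frac1{A_K}\Big(\bar x+\sum_tb_ty_t\Big)\in X,\qquad\Delta=z-\tilde z=\frac1{A_K}\sum_tb_t(\hat y_t-y_t).$$

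By (8), $\Delta$ is a sum of martingale differences. Thus $\mathbb E\Delta=0$ and

$$\mathbb E\|\Delta\|^2\le\frac V{PA_K^2}\sum_{j\le K}j^6\le\frac{VK^3}{PA_K}\le\frac{4V}{PK}.$$

Let $c^*$ be the gradient of $f$ at an optimal solution. As $\tilde z$ is feasible, (1) and the optimality condition give $\|\nabla f(\tilde z)-c^*\|^2\le2L(f(\tilde z)-f^*)$. Therefore

$$\begin{aligned}f(\tilde z)&\le f(z)-\nabla f(\tilde z)^T\Delta\\&\le f(z)-c^{*T}\Delta+\frac1{4L}\|\nabla f(\tilde z)-c^*\|^2+L\|\Delta\|^2\\&\le f(z)-c^{*T}\Delta+\tfrac12\big(f(\tilde z)-f^*\big)+L\|\Delta\|^2.\end{aligned}$$

Taking expectations and using Lemma 5, we get

$$\mathbb Ef(\tilde z)-f^*\le\frac{32\beta_K}{K^3}+\frac{8LV}{PK}.$$

Given everything before Step 4, the output $x$ has mean $\tilde z$. Its mean squared distance from $\tilde z$ is at most $\sum_iD_i^2/m_i\le S^2/(PK)$. By (1), $\mathbb Ef(x)\le\mathbb Ef(\tilde z)+LS^2/(2PK)$. Inserting the value of $\beta_K$ completes the proof. ◇

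## 3 Lower Bounds

Each instance below is described by a polytope $Y$ and a convex function $f_0$ with a 1-Lipschitz gradient. For a scale $\kappa>0$, it becomes an instance of (P) through

$$X_i=\frac\kappa NY,\qquad f(x)=L\kappa^2f_0(x/\kappa),\qquad D_i=S/N. \tag{10}$$

This instance is admissible if $\kappa Y$ has diameter at most $S$ and width at most $W$. Every call then amounts to a linear minimization over $Y$. The output, divided by $\kappa$, lies in the convex hull of the answers. Errors are multiplied by $L\kappa^2$.

### 3.1 A Chain of Columns

Fix an integer $T\ge1$. We work in $\mathbb R^{1+M}$, with unit vectors $e_0,\dots,e_M$, and take

$$f_0(x)=x_0+\frac12\sum_{a=1}^Mx_a^2.$$

Given orthonormal vectors $u_1,\dots,u_{4T}$, all orthogonal to $e_0$, define the *chain*

$$g_j=u_j+\frac j{16T^2}\,e_0,\qquad j=1,\dots,4T.$$

A *wall* is a finite set $Z$ of points that have $x_0=1/T$ and are orthogonal to every $u_j$. Let $Y$ be the convex hull of the chain and the wall.

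**Lemma 6** *Every $x\in\operatorname{conv}(Z\cup\{g_1,\dots,g_T\})$ satisfies $f_0(x)-\min_Yf_0\ge1/(8T)$.*

Proof: Let $x$ have total weight $\lambda$ on $Z$ and weight $\mu_j$ on $g_j$. Then $x_0\ge\lambda/T$ and $u_j^Tx=\mu_j$, so

$$f_0(x)\ge\frac\lambda T+\frac12\sum_{j\le T}\mu_j^2\ge\frac\lambda T+\frac{(1-\lambda)^2}{2T}\ge\frac1{2T}.$$

At the average of all $4T$ chain points, $f_0$ is at most $1/(4T)+1/(8T)$. ◇

It thus suffices to make sure that round $t$ reveals no chain point beyond $g_t$. Against deterministic methods, the classical resisting oracle does this.

**Theorem 2 (Deterministic methods)** *Let $P\ge N$ be arbitrary, and let $W\ge S\sqrt{2\log(4k+1)}$. Every deterministic method that uses at most $k$ rounds has error at least $LS^2/(24k)$ on some instance whose commodities have at most $4k+1$ vertices.*

Proof: Take $T=k$, $M=(P+4)T$ and $Z=\{e_0/T\}$. After seeing the cost vectors of round $t$, choose $u_t$ orthogonal to $e_0$, to $u_1,\dots,u_{t-1}$, and to all cost vectors so far. Answer each call with the first minimizer in the list $e_0/T,g_1,\dots,g_t$. When the method has stopped, choose the remaining $u_j$ in the same way.

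Let $c$ be a cost vector of round $t$, and let $j>t$. Then $c^Tg_j=jc_0/(16T^2)$ lies between $c^Tg_t$ and $c_0/T$. Hence every answer is the first minimizer in the full list, and so is valid for $Y$.

Since $\operatorname{diam}Y\le\sqrt3$, we may take $\kappa=S/\sqrt3$ in (10). Now apply Lemma 6. ◇

In particular, no deterministic choice of search directions, conjugate or otherwise, improves the worst-case order $1/k$.

### 3.2 Hiding the Chain from Random Costs

A large random perturbation would expose the whole chain of Theorem 2. We therefore build a wall that wins whenever the perturbation is large enough to reorder the chain.

**Lemma 7** *Let $T=2k$, let $r$ be an integer with $1\le r\le T^2$, and put $M=4T+16PT^2r$. If*

$$66\,\kappa T/\sqrt r\le S\qquad\text{and}\qquad47\,\kappa T\sqrt{\log3M}\le W,$$

*then $\mathcal E(k)\ge L\kappa^2/(32T)$. The instances used have at most $(3M)^r$ vertices per commodity.*

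Proof: *The instance.* Draw distinct indices $a_1,\dots,a_{4T}$ uniformly from $\{1,\dots,M\}$, and put $u_j=e_{a_j}$. The wall consists of all points

$$\frac{e_0}T+\frac{32T}r\sum_{a\in I}\pm e_a, \tag{11}$$

where $I\subset\{1,\dots,M\}$ has $r$ elements and contains no $a_j$.

The chain and the wall have at most $(3M)^r$ points together, each of norm at most $33T/\sqrt r$. So $Y$ has diameter at most $66T/\sqrt r$ and width at most $47T\sqrt{\log3M}$. The instance is therefore admissible.

For a cost vector $c$, order $1,\dots,M$ by decreasing $|c_a|$, breaking ties by index. A best wall point $w$ is obtained by letting $I$ consist of the first $r$ indices that are not among the $a_j$. The signs are chosen opposite to those of $c$, with $+$ where $c_a=0$. The oracle returns the first minimizer in the list $w,g_1,\dots,g_{4T}$.

*An auxiliary run.* Fix the random numbers of the method. In the auxiliary run, a call $c$ in round $t\le T$ is answered as follows. Let $I_t(c)$ consist of the first $r$ indices outside $\{a_1,\dots,a_{t-1}\}$. Form $w$ from $I_t(c)$ by (11), with the same sign rule. Return the first minimizer among $w,g_1,\dots,g_t$.

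These answers depend only on $a_1,\dots,a_t$. Hence the calls of round $t$, and their sets $I_t(c)$, depend only on $a_1,\dots,a_{t-1}$. Given those indices, each $a_j$ with $j\ge t$ is uniformly distributed over at least $M-4T$ values.

Call the run *clean* if no set $I_t(c)$ contains an $a_j$ with $j\ge t$. By a union bound, the probability that it is not clean is at most

$$\frac{T\cdot P\cdot4T\cdot r}{M-4T}=\frac14.$$

*A clean run is the true run.* Consider a call $c$ in round $t$ of a clean run. The point $w$ is then the true best wall point. Put $\mu=\min_{a\in I_t(c)}|c_a|$. We have $|c_{a_j}|\le\mu$ for all $j\ge t$. So for $j>t$,

$$c^Tw\le\frac{c_0}T-32T\mu,\qquad c^Tg_t\le\frac{tc_0}{16T^2}+\mu,\qquad c^Tg_j\ge\frac{jc_0}{16T^2}-\mu.$$

Let $\lambda=(j-t)/(16T-t)$, which lies in $[1/(16T),1]$. Whatever the sign of $c_0$,

$$\lambda\,c^Tw+(1-\lambda)\,c^Tg_t\le\frac{jc_0}{16T^2}+\mu-32T\lambda\mu\le\frac{jc_0}{16T^2}-\mu\le c^Tg_j.$$

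Thus $w$ or $g_t$ is at least as good as $g_j$, and the true answer equals the auxiliary one. By induction, the two runs agree for the first $T$ rounds.

*The error.* By Markov's inequality, the true run takes more than $T=2k$ rounds with probability at most $1/2$. So with probability at least $1/4$, it stops having seen only wall points and points among $g_1,\dots,g_T$. By Lemma 6, its expected error is at least $L\kappa^2/(32T)$. The same bound then holds for some fixed choice of the $a_j$. ◇

With $r=1$ and $W\ge S\sqrt{\log 3M}$, Lemma 7 gives an error of order $LS^2/k^3$ on polytopes with only $O(Pk^2)$ vertices. The objective is a separable quadratic that is known to the method.

### 3.3 The Optimal Rate

**Theorem 3 (Main theorem)** *There are absolute constants $C_1,C_2>0$ such that, for all $P\ge N\ge1$, $W\ge S>0$, $L>0$ and integers $k\ge6$,*

$$\frac{C_1}{\log(Pk)}\,\Gamma\le\mathcal E(k)\le C_2\,\Gamma,\qquad\text{where}\quad\Gamma=L\min\Big\{\frac{S^2}k,\ \frac{W^2}{k^3}+\frac{S^2}{Pk}\Big\}.$$

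Proof: For the upper bound, use the better of (2) and Theorem 1, the latter with $q=1$ and $K=\lfloor k/3\rfloor-1\ge k/9$.

For the lower bound, apply Lemma 7 with $r=T^2$ and the largest permitted $\kappa$. Since $\log3M=O(\log Pk)$, there is an absolute constant $C_3>0$ with

$$\mathcal E(k)\ge C_3L\min\Big\{\frac{S^2}k,\ \frac{W^2}{k^3\log(Pk)}\Big\}. \tag{12}$$

We also need the usual sparsity bound (Jaggi, 2013; Lan, 2013). Let $Y$ be the unit simplex in $\mathbb R^{2PT}$, and let $f_0(x)=\|x\|^2/2$. The scale $\kappa=S/\sqrt{2\log(2PT)}$ is admissible, because $W\ge S$.

With probability at least $1/2$, the method sees at most $PT$ vertices. Its output then has $f_0\ge1/(2PT)$, while the minimum is $1/(4PT)$. Hence

$$\mathcal E(k)\ge\frac{LS^2}{16PT\log(2PT)}. \tag{13}$$

Since $\Gamma\le L\min\{S^2/k,\,W^2/k^3\}+LS^2/(Pk)$, the bounds (12) and (13) give the claim. ◇

The logarithm in (12) is real. With many processors, one can afford to reweight over a larger ball.

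**Corollary 1** *Suppose in addition that $P\ge k^4$ and $\log P\le W^2/S^2\le k^2\log P$. Then, up to absolute constant factors,*

$$\mathcal E(k)\asymp\frac{LW^2}{k^3\log P}.$$

Proof: The lower bound is (12). For the upper bound, use Theorem 1 with $K$ as above and $q=\frac12\log P$. Its second term is of order $LS^2/(k\sqrt P)$, and

$$\frac{LS^2}{k\sqrt P}\le\frac{LS^2}{k^3}\le\frac{LW^2}{k^3\log P}.\qquad\diamond$$

## 4 Applications to Traffic Assignment Problems

### 4.1 The Fixed Demand Traffic Assignment Problem

Consider a network with $n$ links, $N$ origins and total demand $Q$. Each origin-destination pair has a fixed demand and a set of routes, which we identify with their 0-1 link vectors. Let $X_i$ be the set of link flows that carry the demand $Q_i>0$ of origin $i$. The equilibrium link flows solve (P) with

$$f(x)=\sum_a\int_0^{x_a}t_a(u)\,du.$$

We assume that the travel times $t_a$ are nonnegative, nondecreasing and $L$-Lipschitz on $[0,Q]$. Continuing them as constants outside this interval, we obtain (1). A call is an all-or-nothing assignment of one origin.

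**Corollary 2** *Suppose that each pair has at most $R$ routes, where $R\ge3$, and that each route has at most $\ell$ links. Suppose also that cheapest routes can be found for link costs of either sign. With $P\ge N$ calls per round, RFW with $q=1$ uses at most $3K+3$ rounds in expectation and returns a feasible flow with*

$$\mathbb Ef(x)-f^*=O\Big(LQ^2\ell\,\Big(\frac{\log R}{K^3}+\frac1{PK}\Big)\Big).$$

Proof: We may take $D_i=Q_i\sqrt{2\ell}$, so that $S=Q\sqrt{2\ell}$. The route set of one pair has width at most $\sqrt{2\ell\log R}$. By additivity we may take $W=S\sqrt{\log R}$. Now apply Theorem 1. ◇

The condition on signs is needed because perturbed costs can be negative. It holds for listed routes, and when each origin uses an acyclic subnetwork.

A general network, with all paths allowed, can be treated at the price of larger constants. Admit as a route every set of links that contains a path, so that $\ell\le n$ and $R\le2^n$. A cheapest such set consists of all links with negative cost, together with a shortest path for the costs $\max\{c_a,0\}$. Each call is then one ordinary shortest path tree. Dropping the superfluous links from the final columns does not increase $f$, since $t_a\ge0$. In particular, the optimal value is unchanged.

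### 4.2 On the Efficiency of the Method

Our results count rounds of subproblems, and we report no computational experiments. The constants in Theorem 1 are large. Step 2 makes $PK$ moves in all, each costing one gradient and $O(n)$ arithmetic operations, and these moves are sequential. Like DSD, the method needs far more memory than conjugate FW. Fewer rounds therefore need not mean a shorter running time.

Two questions remain open. First, the hard polytopes of Section 3 are not flow polytopes, so traffic assignment itself may permit a faster rate. Second, RFW uses the individual columns of a round. We do not know whether a method that sees only their sum, as the conjugate direction methods do, can also attain the cubic rate.

## APPENDIX

## A Verification of the Inequalities (5)

We have $A_j=1+j^2(j+1)^2/4$, which gives the first inequality.

The second holds for $j=1,2$, since $A_0=1$ and $A_1=2$. For $j\ge3$ it follows from $j-1\ge2j/3$.

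The third is equivalent to $A_{j-1}A_j^2\ge j^{12}/64$, which is clear for $j=1$. For $j\ge2$ we have $(j-1)(j+1)^2\ge j^3$, and hence

$$A_{j-1}A_j^2\ge\frac{j^6(j-1)^2(j+1)^4}{64}\ge\frac{j^{12}}{64}.$$
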